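\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Len}{\mathrm{Len}}

\title{Certifying Identification from Many Weak Experiments:\\ Sharp Confidence Interval Rates for Surrogate Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Past experiments can serve as instruments for learning a nonparametric surrogate index, but finitely many of them generally do not identify the long-term outcome of a new experiment. Existing intervals for this outcome assume that the identification error is negligible. We ask how much data is needed to verify it. We require coverage for every collection of experiments, identified or not, and we measure length when the new experiment is exchangeable with the old ones. Consider $K$ experiments of size $n$ with bounded surrogate densities, and a $\beta$-H\"older index of $p$ surrogates with $d=p/\beta>6$. We prove that the optimal length is, up to constants,
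\[
K^{-1/d}+(nK)^{-4/(d(d+2))}+(n^2K)^{-4/(d(d+6))}.
\]
The exponent of the sample complexity is therefore quadratic in the number of surrogates. For identification itself, for point estimation, and for inference with a known first stage, it is at most linear. The rate is attained by a jackknife instrumental variable estimator that measures its own identification error on held-out folds.
\end{abstract}

\section{Introduction}

In nonparametric instrumental variable (NPIV) regression with many weak instruments, we observe surrogates $S\in[0,1]^p$ and a long-term outcome $Y$ for $n$ units in each of $K$ historical experiments, $N=nK$ units in all. A surrogate index is a function $h^\star$ with
\begin{equation}\label{eq:npiv}
\EE[Y-h^\star(S)\mid A=a]=0,\qquad a=1,\dots,K,
\end{equation}
where $A$ labels the experiment. The target is $\theta=\EE[h^\star(S)\mid A=0]$, the mean long-term outcome of a new experiment in which only $S$ has been recorded.

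\citet{bkl} study this problem by extending the jackknife IV estimator of \citet{aik} to nonparametric classes. They point out that $K$ moment restrictions identify $\theta$ only under a stringent condition, and they propose a notion of approximate identification. Its error is a product $\epsilon_K\delta_K$ of two unknown approximation errors. \citet{vkb} develop efficient inference when this error vanishes fast enough. When it does not, their inference concerns a projection of $\theta$.

This leaves a question open. An analyst does not know whether the past experiments nearly identify the new one. \emph{How much data does it take to certify that they do?} We phrase this in terms of confidence intervals. The interval must cover $\theta$ whatever the experiments are, so it must be long when identification fails. It should be short in the ordinary case, in which the new experiment is drawn from the same population as the old ones.

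Identification-robust inference is available for linear models with many weak instruments \citep{ms}, and for partially identified NPIV under a fixed data distribution \citep{santos,fh}. When the first stage is known, the theory of \citet{donoho} and \citet{ak} gives near-optimal bias-aware intervals. Populations of experiments have been used to choose proxy metrics \citep{trip}. To our knowledge, the optimal length with a nonparametric index and an unknown first stage has not been determined in this setting.

Write $d=p/\beta$, where $\beta$ is the smoothness of $h^\star$. Our results are as follows.
\begin{enumerate}
\item In Section~\ref{sec:setup}, we show that with a known first stage, length $\epsilon$ takes order $\epsilon^{-d}$ experiments and $\epsilon^{-(d+2)}$ units. No completeness or source condition is needed.
\item In Section~\ref{sec:upper}, we construct an interval for an unknown first stage. It uses two folds of each experiment to form jackknife weights, and two more to bound their bias.
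\item In Section~\ref{sec:lower}, we prove a matching lower bound. For $d>6$, length $\epsilon$ is achievable if and only if, up to constants,
\[
K\gtrsim\epsilon^{-d},\qquad nK\gtrsim\epsilon^{-d(d+2)/4},\qquad n^2K\gtrsim\epsilon^{-d(d+6)/4}.
\]
\end{enumerate}

For a Lipschitz index of ten surrogates, order $\epsilon^{-12}$ units suffice when the first stage is known. When it is not, the requirement is $\epsilon^{-30}$ units under the best choice of $n$, and $\epsilon^{-40}$ if $n$ stays bounded.

\section{Inference on a New Experiment Without Identification}\label{sec:setup}

\paragraph{Model.}
Fix $\beta>0$, $B\ge3/2$ and $\zeta\in(0,1/3)$. Let $\Hcal$ be the unit ball of the H\"older space $C^\beta([0,1]^p)$, so that $\beta=1$ gives bounded Lipschitz functions. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2([0,1]^p)$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $p,\beta,B,\zeta$.

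A \emph{configuration} consists of:
\begin{itemize}
\item densities $f_0,\dots,f_K\le B$ of $S$ in the $K+1$ experiments;
\item conditional laws of $Y\in[-1,1]$ given $S$ in experiments $1,\dots,K$;
\item a function $h^\star\in\Hcal$ satisfying \eqref{eq:npiv}.
\end{itemize}
Its target is $\theta=\langle f_0,h^\star\rangle\in[-1,1]$. The densities need not be smooth, and nothing relates $f_0$ to the others.

\paragraph{Data.}
Given the configuration, all observations are independent. We see $n\ge4$ draws of $(S,Y)$ from each historical experiment, and $n'\ge n+K$ draws of $S$ from the new one. The condition on $n'$ isolates the cost of the historical data. Our lower bounds hold even if $f_0$ is known.

\begin{definition}[Honest interval and optimal length]
A possibly randomized interval $I$ is \emph{honest} if $\Pr(\theta\in I)\ge1-\zeta$ under every configuration. A distribution over configurations is \emph{exchangeable} if it makes $(f_0,\dots,f_K)$ exchangeable. We let $\Len(K,n)$ be the infimum of those $\epsilon$ for which some honest interval has $\Pr(|I|>\epsilon)\le\zeta$ under every exchangeable distribution.
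\end{definition}

Exchangeability enters only in measuring length. Coverage holds for fixed experiments, which is the sampling model of \citet{bkl}. It therefore protects against a new treatment that is unlike the old ones.

\subsection{The benchmark of a known first stage}

Let $\Len_{\mathrm{or}}(K,n)$ be the optimal length when the interval may also use $f_0,\dots,f_K$.

\begin{theorem}[Known first stage]\label{thm:oracle}
If $d>2$, then $\Len_{\mathrm{or}}(K,n)\asymp K^{-1/d}+N^{-1/(d+2)}$.
\end{theorem}

The second term is the rate of unconfounded nonparametric regression. The first is the identification error. The proof shows that under any exchangeable distribution, the set of values of $\theta$ compatible with \eqref{eq:npiv} has width $O_P(K^{-1/d})$.

\section{A Jackknife Interval That Certifies Its Own Bias}\label{sec:upper}

From now on let $d>6$, and put
\[
\mu=\min\bigl\{K,\;N^{4/(d+2)},\;(nN)^{4/(d+6)}\bigr\}.
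\]
We aim for length $\mu^{-1/d}$. If $\mu$ is below a large constant $\mu_0$, we simply report $[-1,1]$.

\paragraph{Two resolutions.}
Let $V_j$ be the space of piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on the dyadic cubes of side $2^{-j}$. It has dimension $m_j\asymp2^{jp}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, with kernel $k_j$. The \emph{level-$j$ estimate} from a sample is the average of $k_j(S_i,\cdot)$ over that sample.

Let $J$ be the largest index with $m_J\le\zeta\mu/(100B)$, and set
\[
m=m_J,\qquad M=m^{1+d/2}.
\]
Let $J'$ be the smallest index with $m_{J'}\ge M$. We fit weights at the coarse level $J$ and check them down to the much finer level $J'$.

\paragraph{Weights.}
From each experiment $a=0,\dots,K$, take four disjoint folds of size $n_0=\lfloor n/4\rfloor$. Let $X^j_{a,v}$ be the level-$j$ estimate from fold $v$, and write $X_{a,v}=X^J_{a,v}$. Let $Z$ be the level-$J$ estimate from $K$ further draws of the new experiment. Identifying $V_J$ with $\mathbb R^m$ through an orthonormal basis, define
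\[
\widehat\Sigma=\frac1{K+1}\sum_{a=0}^KX_{a,1}X_{a,2}^\top,\qquad
\widehat\xi=\Bigl(\widehat\Sigma+\frac1m\mathrm{Id}\Bigr)^{-1}Z,\qquad
\gamma_a=\frac{\langle X_{a,2},\widehat\xi\rangle}{K+1}.
\]
We report $[-1,1]$ if the inverse does not exist. The cross-fold product is the device of \citet{bkl}, and $\widehat\xi$ is a regularized analog of their debiasing nuisance. We include the new experiment in $\widehat\Sigma$ to make it symmetric in the $K+1$ experiments.

\paragraph{Certificate.}
The bias of the weighted mean outcome is governed by the imbalance
\[
g=\sum_{a=0}^K\gamma_af_a-Z.
\]
Folds 3 and 4 give a conditionally unbiased estimate of $\|\Pi_jg\|^2$, namely
\[
U_j=\Bigl\langle\sum_{a=0}^K\gamma_aX^j_{a,3}-\Pi_jZ,\;\sum_{a=0}^K\gamma_aX^j_{a,4}-\Pi_jZ\Bigr\rangle .
\]
Estimating a squared error on held-out data to size a confidence set is an idea we take from \citet{rv}. Let $\sigma^2=n_0^{-1}\sum_{a=0}^K\gamma_a^2$, and let $\bar Y_a$ be the mean outcome in fold 3 of experiment $a$. Our interval is
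\begin{align}
I&=\Bigl\{t:\ \Bigl|\sum_{a=1}^K\gamma_a\bar Y_a-(1-\gamma_0)t\Bigr|\le C_1R\Bigr\},\notag\\
R&=m^{-1/d}+\sum_{j=0}^{J'}2^{-j\beta}|U_j|^{1/2}+M^{-1/d}\Bigl(\sigma M^{1/4}+|\langle\widehat\xi,Z\rangle|^{1/2}\Bigr).\label{eq:R}
\end{align}
Its length $2C_1R/|1-\gamma_0|$ depends only on surrogates, so it can be computed before any long-term outcome is collected.

\subsection{Analysis of the interval}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d>6$. There are constants $\mu_0,C_1,C_2$ such that $I$ is honest and $\Pr(|I|>C_2\mu^{-1/d})\le\zeta$ under every exchangeable distribution.
\end{theorem}

The two resolutions explain the rate. Matching $m$ features of the new experiment can amplify an unmatched feature by a factor of $\sqrt m$. An index in $\Hcal$ can load $M^{-1/d}$ on a feature at resolution $M$. Such features can be ignored only once $\sqrt m\,M^{-1/d}\le m^{-1/d}$, which means $M\ge m^{1+d/2}$. All coarser features must be tested. The test takes $\sqrt M$ units, times a factor $1+m/n$ for the noise in the jackknife weights.

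\section{The Cost of Certifying Identification}\label{sec:lower}

We next show that no other method avoids this cost.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d>6$. There is a constant $c>0$ such that, for all $K$ and $n$, some exchangeable distribution gives every honest interval
\[
\Pr\bigl(|I|\ge c\mu^{-1/d}\bigr)>\zeta,
\]
even if the interval may use $f_0$. Under this distribution the experiments are i.i.d., all densities lie in $[1/2,3/2]$, and $h^\star=0$.
\end{theorem}

The proof starts from a population in which every small cube of the surrogate space is perturbed independently. It then hides a fine-scale pattern in the historical experiments. Whenever an experiment moves the surrogates in the coarse direction of the new one, it also moves them along the hidden pattern, $\sqrt m$ times as strongly. A smooth index can offset one movement against the other. This index has almost no effect in the historical experiments, but it has an effect of order $m^{-1/d}$ in the new one. An honest interval must allow for it until the pattern can be detected.

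The reduction from confidence sets to testing follows \citet{low} and \citet{hn}. We bound the testing error by the second moment method of \citet{is}. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result.

\begin{corollary}[Sharp rate]
If $d>6$, then uniformly over $K\ge1$ and $n\ge4$,
\[
\Len(K,n)\asymp K^{-1/d}+(nK)^{-4/(d(d+2))}+(n^2K)^{-4/(d(d+6))}.
\]
For bounded $n$ this is of order $K^{-4/(d(d+6))}$. For a budget of $N$ units the best order is $N^{-4/(d(d+2))}$, and it is attained exactly when $\min(K,n)\gtrsim N^{4/(d+2)}$.
\end{corollary}

\begin{remark}[Estimation is much cheaper]\label{rem:point}
Suppose we instead choose $m\asymp\min\{K,(nN)^{1/3}\}/\log^3K$. Under any exchangeable distribution, the estimate $\sum_{a\ge1}\gamma_a\bar Y_a/(1-\gamma_0)$ then has error $O_P(m^{-1/d})$ as $K\to\infty$ (Appendix~\ref{app:rest}). With bounded $n$, about $\epsilon^{-3d}$ experiments thus give an estimate accurate to $\epsilon$. Certifying that accuracy takes $\epsilon^{-d(d+6)/4}$.
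\end{remark}

\begin{remark}[Scope]
We do not determine $\Len(K,n)$ for $d\le6$. In that range, our bound on the cost of inverting $\widehat\Sigma$ is no longer negligible next to the cost of the certificate. The lower bound uses rough surrogate densities, so a smoothness assumption on the first stage could change the rate. We have not tuned the constants for practical use.
\end{remark}

\appendix

\section{Upper bound proofs}

\subsection{Notation and error decomposition}

Taylor expansion and scaling give $\|h-\Pi_jh\|\lesssim2^{-j\beta}\asymp m_j^{-1/d}$ for $h\in\Hcal$, and $\sup_s\|k_j(s,\cdot)\|^2\lesssim m_j$. Telescoping over the nested spaces $V_j$ yields
\begin{equation}\label{eq:dual}
|\langle g,h^\star\rangle|\lesssim\sum_{j=0}^{J'}2^{-j\beta}\|\Pi_jg\|+2^{-J'\beta}\|g-\Pi_{J'}g\|.
\end{equation}
The same bound holds with $J'=\infty$ and no last term.

Since $f_a\le B$, we have $\|f_a\|^2\le B$. Moreover, a level-$j$ estimate from $q$ draws of $f_a$ has mean $\Pi_jf_a$ and covariance at most $(B/q)\mathrm{Id}$.

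By \eqref{eq:npiv}, $\bar Y_a$ has mean $\langle f_a,h^\star\rangle$. The definition of $g$ gives
\begin{equation}\label{eq:decomp}
\sum_{a=1}^K\gamma_a\bar Y_a-(1-\gamma_0)\theta
=\sum_{a=1}^K\gamma_a\bigl(\bar Y_a-\langle f_a,h^\star\rangle\bigr)+\langle Z-f_0,h^\star\rangle+\langle g,h^\star\rangle .
\end{equation}
Let $\mathcal D$ consist of the configuration, folds 1 and 2, and $Z$. Given $\mathcal D$, the first term on the right is centered and has variance at most $\sigma^2$. Given the configuration, the second has mean $-\langle f_0,h^\star-\Pi_Jh^\star\rangle$ and variance at most $B/K$. Its mean square is therefore $O(m^{-2/d})$ whenever $m\le K$ and $d>2$.

Put $K'=K+1$ and $x_a=\Pi_Jf_a$, and define
\[
\Sigma=\frac1{K'}\sum_{a=0}^Kx_ax_a^\top,\qquad
\Gamma=\Sigma+\frac1m\mathrm{Id},\qquad
\omega=\frac{Bm}{n_0},\qquad
\nu=\frac{m\omega(1+\omega)}{K'}\asymp\frac{m^2}{N}\Bigl(1+\frac mn\Bigr).
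\]
Let $W=\Gamma^{-1/2}(\widehat\Sigma-\Sigma)\Gamma^{-1/2}$ and $\Ecal=\{\|W\|_{\mathrm{op}}\le1/2\}$. With $b_a=\Gamma^{-1/2}X_{a,2}$, define operators from $V_J$ to $L_2$ by
\[
G=\frac1{K'}\sum_{a=0}^Kf_ab_a^\top,\qquad
H_j=\frac1m\Pi_j\Gamma^{-1/2}+\frac1{K'}\sum_{a=0}^K\Pi_j(X_{a,1}-x_a)b_a^\top\quad(j\le J).
\]
On $\Ecal$ the vector $\widehat\xi$ exists, and $y:=\Gamma^{1/2}\widehat\xi=(\mathrm{Id}+W)^{-1}\Gamma^{-1/2}Z$. Using $\sum_a\gamma_aX_{a,1}=\widehat\Sigma\widehat\xi=Z-\widehat\xi/m$, we obtain
\begin{equation}\label{eq:ids}
\gamma_a=\frac{b_a^\top y}{K'},\qquad g=Gy-Z,\qquad \Pi_jg=-H_jy\quad(j\le J).
\end{equation}
Also $\langle\widehat\xi,Z\rangle=y^\top(\mathrm{Id}+W)y$, so on $\Ecal$,
\begin{equation}\label{eq:y}
\tfrac12\|y\|^2\le\langle\widehat\xi,Z\rangle\le\tfrac32\|y\|^2 .
\end{equation}

\subsection{The weights}

The next two lemmas hold for any $J$ with $m=m_J\le K$. We write $\|\cdot\|_F$ for the Hilbert--Schmidt norm.

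\begin{lemma}\label{lem:fixed}
Under every configuration,
\[
\frac1{K'}\sum_a\EE\|b_a\|^2\le m(1+\omega),\qquad
\EE\|G\|_F^2\le B(1+\nu),\qquad
\EE\|H_j\|_F^2\le(1+\nu)\frac{m_j}m,
\]
and $\Pr(\Ecal^c)\lesssim\nu\log^4K'$.
\end{lemma}

\begin{proof}
Write $\tilde x_a=\Gamma^{-1/2}x_a$ and $e_{a,v}=\Gamma^{-1/2}(X_{a,v}-x_a)$. Since $\Gamma\succeq\Sigma$ and $\Gamma^{-1}\preceq m\,\mathrm{Id}$,
\[
\sum_a\tilde x_a\tilde x_a^\top\preceq K'\mathrm{Id},\qquad
\|\tilde x_a\|^2\le Bm,\qquad
\mathrm{Cov}(e_{a,v})\preceq\omega\,\mathrm{Id}.
\]
Taking traces proves the first claim.

Next, $\|\EE G\|_F^2\le K'^{-2}(\sum_a\|f_a\|^2)\,\|\sum_a\tilde x_a\tilde x_a^\top\|_{\mathrm{op}}\le B$. By independence across experiments, $\EE\|G-\EE G\|_F^2\le Bm\omega/K'\le B\nu$.

The first term of $H_j$ has squared Hilbert--Schmidt norm at most $m_j/m$. The second is a sum of independent centered terms, because folds 1 and 2 are independent. Its mean square is at most $(Bm_j/n_0)\,m(1+\omega)/K'=\nu m_j/m$.

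For the last claim we use the main theorem of \citet{tropp}: if $W=\sum_aW_a$ is a sum of independent centered $m\times m$ random matrices, then
\[
\EE\|W\|_{\mathrm{op}}^2\lesssim\log(2m)\max\bigl\{\|\EE WW^\top\|_{\mathrm{op}},\|\EE W^\top W\|_{\mathrm{op}}\bigr\}+\log^2(2m)\,\EE\max_a\|W_a\|_{\mathrm{op}}^2 .
\]
Here $K'W_a=e_{a,1}\tilde x_a^\top+\tilde x_ae_{a,2}^\top+e_{a,1}e_{a,2}^\top$. The cross terms in $\EE W_aW_a^\top$ vanish, so
\[
K'^2\,\EE W_aW_a^\top\preceq\omega\|\tilde x_a\|^2\mathrm{Id}+m\omega\,\tilde x_a\tilde x_a^\top+m\omega^2\mathrm{Id}.
\]
Summing gives $\|\EE WW^\top\|_{\mathrm{op}}\le2\nu$. The same bound holds for $W^\top W$.

The variable $\|X_{a,v}-x_a\|$ has mean at most $\sqrt\omega$, and changing one observation changes it by $O(\sqrt m/n_0)$. By the bounded differences inequality it is sub-Gaussian at scale $O(\sqrt\omega)$. Hence $\EE\max_{a,v}\|e_{a,v}\|^4\lesssim(m\omega\log K')^2$, and
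\[
\EE\max_a\|W_a\|_{\mathrm{op}}^2\lesssim\frac{m^2\omega(1+\omega)\log^2K'}{K'^2}\le\nu\log^2K' .
\]
Markov's inequality completes the proof.
\end{proof}

The next lemma is the only place where exchangeability is used. Symmetrizing over the test point is familiar from the analysis of ridge regression \citep{mr}.

\begin{lemma}\label{lem:exch}
Suppose that $d>2$ and $\nu\le1$. Under every exchangeable distribution,
\[
\EE\Bigl[1_\Ecal\sum_{j\ge0}2^{-j\beta}\|\Pi_jg\|\Bigr]\lesssim m^{-1/d},\qquad
\EE\bigl[1_\Ecal\|y\|^2\bigr]\le4Bm,\qquad
\EE\Bigl[1_\Ecal\sum_{a=0}^K\gamma_a^2\Bigr]\le\frac{4Bm(1+\omega)}{K'}.
\]
In particular, $\EE[1_\Ecal\sigma^2]\le4\nu/m$ and $\Pr(\Ecal,\ |\gamma_0|>1/2)\le16B(m/K+\nu)$.
\end{lemma}

\begin{proof}
The triples $(f_a,X_{a,1},X_{a,2})$, $a=0,\dots,K$, are exchangeable. Let $\mathcal F$ be the $\sigma$-field generated by their permutation-invariant functions. Then $\Gamma$, $W$, $G$, $H_j$ and $\sum_ab_ab_a^\top$ are $\mathcal F$-measurable, and $\EE[x_0x_0^\top\mid\mathcal F]=\Sigma$.

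Given all the triples, $Z$ has mean $x_0$ and covariance at most $(B/m)\mathrm{Id}$. Hence $\EE[ZZ^\top\mid\mathcal F]\preceq B\Gamma$. On $\Ecal$ we have $\|(\mathrm{Id}+W)^{-1}\|_{\mathrm{op}}\le2$, and so
\[
\EE[yy^\top\mid\mathcal F]\preceq4B\,\mathrm{Id}.
\]
Combining this with \eqref{eq:ids} and Lemma~\ref{lem:fixed} gives the second and third claims. It also gives $\EE[1_\Ecal\|\Pi_jg\|^2]\lesssim m_j/m$ for $j\le J$. Since $\EE\|Z\|^2\le2B$, it gives $\EE[1_\Ecal\|g\|^2]\lesssim1$ as well. The first expectation in the lemma is therefore at most a constant times
\[
\sum_{j\le J}2^{-j\beta}2^{(j-J)p/2}+\sum_{j>J}2^{-j\beta}\lesssim2^{-J\beta},
\]
because $p/2>\beta$. The final statements follow from the third claim, the definitions of $\sigma$ and $\nu$, and Markov's inequality.
\end{proof}

\subsection{The certificate}

\begin{lemma}\label{lem:cert}
If $d>4$, then
\[
\EE\Bigl[\sum_{j=0}^{J'}2^{-j\beta}\Bigl||U_j|^{1/2}-\|\Pi_jg\|\Bigr|\;\Bigm|\;\mathcal D\Bigr]\lesssim\sigma M^{1/4-1/d}.
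\]
\end{lemma}

\begin{proof}
Condition on $\mathcal D$ and let $F=\|\Pi_jg\|$. We have $U_j=\langle\Pi_jg+e,\Pi_jg+e'\rangle$, where $e,e'\in V_j$ are independent, centered, and have covariance at most $B\sigma^2\mathrm{Id}$. Thus $U_j=F^2+FT_1+T_2$, with $\EE T_1^2\le2B\sigma^2$ and $\EE T_2^2\le B^2\sigma^4m_j$.

The geometric mean $(F|F+T_1|)^{1/2}$ is within $|T_1|$ of $F$, and it is within $|T_2|^{1/2}$ of $|U_j|^{1/2}$. Hence $\EE\bigl||U_j|^{1/2}-F\bigr|\lesssim\sigma m_j^{1/4}$. Since $p/4>\beta$, the sum $\sum_{j\le J'}2^{-j\beta}m_j^{1/4}$ is of the order of its last term, which is $M^{1/4-1/d}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $m\le\mu$, we have $\sqrt M\le N$ and $m\sqrt M\le nN$. Therefore
\begin{equation}\label{eq:nu}
\nu\lesssim m^2/\sqrt M=m^{-(d-6)/4}.
\end{equation}
Also $\mu\ge K^{4/(d+6)}$ and $m\asymp\mu$, so $\log K'\lesssim\log m$. By Lemma~\ref{lem:fixed}, we can choose $\mu_0$ so that $\mu\ge\mu_0$ implies both $\nu\le\zeta/(200B)$ and $\Pr(\Ecal^c)\le\zeta/4$ under every configuration. For $\mu<\mu_0$ the theorem is trivial.

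\emph{Coverage.} Fix a configuration. Since $Z\in V_{J'}$, \eqref{eq:ids} and \eqref{eq:y} show that on $\Ecal$,
\[
\|g-\Pi_{J'}g\|\le\|Gy\|\le\sqrt2\,\|G\|_F\,|\langle\widehat\xi,Z\rangle|^{1/2}.
\]
By Markov's inequality, there is a constant $C$ such that each of the following fails with probability at most $\zeta/8$:
\begin{itemize}
\item the first term on the right of \eqref{eq:decomp} is at most $C\sigma$ in absolute value;
\item the second is at most $Cm^{-1/d}$ in absolute value;
\item $\|G\|_F\le C$;
\item the sum in Lemma~\ref{lem:cert} is at most $C\sigma M^{1/4-1/d}$.
\end{itemize}
Suppose that these four events and $\Ecal$ all hold, which has probability at least $1-\zeta$. By \eqref{eq:dual} and $M^{1/4-1/d}\ge1$, the absolute value of \eqref{eq:decomp} is then at most $C_1R$ for a constant $C_1$. So $\theta\in I$.

\emph{Length.} Fix an exchangeable distribution. Lemma~\ref{lem:exch} and \eqref{eq:nu} give $\EE[1_\Ecal\sigma]\lesssim\sqrt m\,M^{-1/4}$. Lemma~\ref{lem:exch} and \eqref{eq:y} give $\EE[1_\Ecal|\langle\widehat\xi,Z\rangle|^{1/2}]\lesssim\sqrt m$. Applying Lemmas~\ref{lem:exch} and~\ref{lem:cert} to the sum in \eqref{eq:R}, we get
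\[
\EE[1_\Ecal R]\lesssim m^{-1/d}+\sqrt m\,M^{-1/d}=2m^{-1/d}.
\]
Our choices of $m$ and $\mu_0$ ensure that $\Pr(\Ecal,\ |\gamma_0|>1/2)\le\zeta/4$. On $\Ecal\cap\{|\gamma_0|\le1/2\}$ we have $|I|\le4C_1R$. Markov's inequality finishes the proof. \qed

\subsection{Proofs of the upper bound in Theorem~\ref{thm:oracle} and of Remark~\ref{rem:point}}\label{app:rest}

When the densities are known, replace $X_{a,1}$ and $X_{a,2}$ by $x_a$, and $Z$ by $x_0$. Then $W=0$, and the displayed bounds of Lemmas~\ref{lem:fixed} and~\ref{lem:exch} hold with $\omega=\nu=0$. In particular $\EE\sigma^2\lesssim m/N$.

The function $g$ is now known, so we may use
\[
R=m^{-1/d}+\sigma+\sum_{j\ge0}2^{-j\beta}\|\Pi_jg\|.
\]
By \eqref{eq:dual} and \eqref{eq:decomp}, the interval is honest for a suitable $C_1$. Under exchangeability, $\EE R\lesssim m^{-1/d}+\sqrt{m/N}$ and $\Pr(|\gamma_0|>1/2)\le16Bm/K$. Take the largest $m=m_J\le\zeta\min\{K,N^{d/(d+2)}\}/(100B)$, and report $[-1,1]$ if there is none. This proves the upper bound. Using the population means of $Y$ instead, with $m\asymp K$, removes $\sigma$ and bounds the width of the identified set by $O_P(K^{-1/d})$.

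For Remark~\ref{rem:point}, note that $\min\{K,(nN)^{1/3}\}^4\le K\cdot nN=N^2$. The stated choice of $m$ therefore gives $\nu\lesssim\log^{-6}K$ and $m/K\to0$. By Lemmas~\ref{lem:fixed} and~\ref{lem:exch}, $\Pr(\Ecal)\to1$, $\gamma_0=o_P(1)$ and $\sigma=O_P(m^{-1/2})$. By \eqref{eq:dual} and Lemma~\ref{lem:exch}, $\langle g,h^\star\rangle=O_P(m^{-1/d})$. The claim follows from \eqref{eq:decomp}. \qed

\section{Lower bound proofs}

\subsection{Reduction to testing}

Consider two distributions over configurations. The \emph{null} is exchangeable and has $\theta=0$. The \emph{alternative} has $\theta\ge\delta$ almost surely. Suppose that the two laws of the data are at total variation distance $\tau<1-3\zeta$.

Under the null, an honest interval contains $0$ with probability at least $1-\zeta$. It also meets $[\delta,\infty)$ with probability at least $1-\zeta-\tau$. Hence
\[
\Pr(|I|\ge\delta)\ge1-2\zeta-\tau>\zeta .
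\]
It therefore suffices to construct such pairs with $\tau$ small.

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^p$, with $\int\psi=0$ and $|\psi|\le1/2$. The cubes $Q_l=(2^{-l-1},2^{-l})^p$, $l\ge0$, are disjoint and have volumes $w_l=2^{-(l+1)p}$. Divide $Q_l$ into $M_l$ congruent subcubes, where $M_l$ is a $p$th power to be chosen. Let $\psi_{lk}$ be $\psi$ shifted and dilated to the $k$th subcube.

For a finite array of signs $\eta=(\eta_{lk})$, the function
\[
f_\eta=1+\sum_{l,k}\eta_{lk}\psi_{lk}
\]
is a density with values in $[1/2,3/2]$. For signs $u=(u_{lk})$ and numbers $\lambda_l$, put
\begin{equation}\label{eq:h}
h=\sum_l\frac{\lambda_l}{w_l\|\psi\|^2}\sum_ku_{lk}\psi_{lk},
\qquad\text{so that}\qquad
\langle f_\eta,h\rangle=\sum_l\frac{\lambda_l}{M_l}\sum_ku_{lk}\eta_{lk}.
\end{equation}
The bumps have disjoint supports, in subcubes of side $(w_l/M_l)^{1/p}$. So there is a constant $c_\psi>0$ such that
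\begin{equation}\label{eq:holder}
h\in\Hcal\quad\text{whenever}\quad|\lambda_l|\le c_\psi w_l^{1+1/d}M_l^{-1/d}\ \text{ for all }l.
\end{equation}

In both constructions below, $M_0=m$ is a power of $2^p$, and $\lambda_0=\epsilon:=c_\psi w_0^{1+1/d}m^{-1/d}$. We take $c_\psi\le1$, so $\epsilon\le1$. In experiment $a$, the outcome $Y\in\{-1,1\}$ is independent of $S$ and has mean $\langle f_a,h^\star\rangle$, so \eqref{eq:npiv} holds exactly. Under the null, $h^\star=0$. We will use that a sign with mean $t$ has Kullback--Leibler divergence at most $t^2$ from a fair sign.

\subsection{Proof of the lower bound in Theorem~\ref{thm:oracle}}

Use only level $0$. Draw the sign vectors of the $K+1$ experiments independently and uniformly from the rows of an $m\times m$ Hadamard matrix. Under the alternative, let $h^\star$ be given by \eqref{eq:h}, with $u$ equal to the row of the new experiment.

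Then $\theta=\epsilon$. For $a\ge1$, $\langle f_a,h^\star\rangle$ equals $\epsilon$ if experiment $a$ has the same row, and is zero otherwise. Even with all densities revealed, a union bound and Pinsker's inequality give
\[
\tau\le\min\bigl\{K/m,\ (N\epsilon^2/m)^{1/2}\bigr\}.
\]
This is small once $m$ is a large enough multiple of $\min\{K,N^{d/(d+2)}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

If $\mu=K$, the preceding construction proves the claim. So assume $\mu<K$.

\paragraph{Parameters.}
Let $C_0$ be a large constant, and let $m$ be the smallest power of $2^p$ with $m\ge C_0\mu$. Put $M=m^{1+d/2}$ and $\varrho=\min(1,n/m)$. We claim that
\begin{equation}\label{eq:budget}
N\varrho\le\sqrt M/C_0,\qquad N\le Kn^2\le M/m .
\end{equation}
If $\mu=N^{4/(d+2)}$, then $N\le\sqrt M/C_0$, and $Kn^2=N^2/K\le\mu^{d/2}\le M/m$. If $\mu=(nN)^{4/(d+6)}$, then $Kn^2=nN\le m\sqrt M/C_0$. This gives both inequalities, because $\sqrt M\ge m^2$.

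Let $L=\lceil\sqrt{2\log M}\rceil$. For $1\le l\le L$, let $M_l$ be the largest $p$th power not exceeding $2^{-lp(d+1)}M$, and set $\lambda_l=-\epsilon/\sqrt m$. Then \eqref{eq:holder} holds, since $m^{-1/d-1/2}=M^{-1/d}$. For large $C_0$ we also have
\[
M_l\ge2^{-p}\,2^{-lp(d+1)}M\ge Mm^{-1/4}\ge n .
\]

\paragraph{The two hypotheses.}
Experiment $a$ has density $f_{\eta^a}$, using levels $0,\dots,L$. Under the null, all signs $\eta^a_{lk}$ are independent and fair.

Under the alternative, the whole array $\eta^0$ and the coarse signs $\eta^a_{0k}$ are drawn in the same way. Set $u_{0k}=\eta^0_{0k}$, and draw the hidden pattern $(u_{lk})_{l\ge1}$ as fresh fair signs. Let $h^\star$ be given by \eqref{eq:h}. Then $\theta\ge\epsilon(1-L/\sqrt m)\ge\epsilon/2$ for large $C_0$.

It remains to draw the fine signs of each historical experiment $a$. Define
\[
z_a=m^{-1/2}\sum_ku_{0k}\eta^a_{0k},\qquad
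\phi_l(z)=\operatorname{sign}(z)\min\{1,(|z|-l+1)_+\}.
\]
Thus $\sum_{l=1}^L\phi_l(z)$ is $z$ clipped to $[-L,L]$. Given the variables drawn so far, draw the $\eta^a_{lk}$, $a,l\ge1$, independently with means $u_{lk}\phi_l(z_a)$. Spreading $z_a$ over several levels keeps these means in $[-1,1]$ without a logarithmic loss.

The array $\eta^0$ has the same law under both hypotheses. We reveal it and condition on it from now on.

\paragraph{The outcomes carry almost no information.}
By \eqref{eq:h},
\[
\langle f_a,h^\star\rangle=\frac{\epsilon}{\sqrt m}\Bigl(z_a-\sum_{l=1}^L\frac1{M_l}\sum_ku_{lk}\eta^a_{lk}\Bigr).
\]
Given $z_a$, the bracket has mean of absolute value $(|z_a|-L)_+$ and variance at most $\sum_{l\ge1}M_l^{-1}$. Hoeffding's inequality gives $\Pr(|z_a|>t)\le2e^{-t^2/2}$, so $\EE(|z_a|-L)_+^2\le4e^{-L^2/2}\le4/M$. By \eqref{eq:budget},
\[
N\,\EE\langle f_a,h^\star\rangle^2\le(4+Lm^{1/4})/m .
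\]
By Pinsker's inequality, replacing all outcomes by independent fair signs changes the law of the data by a total variation distance that vanishes as $C_0\to\infty$. We are left to compare the laws of the historical surrogates.

\paragraph{Revealing signs.}
Since $\int\psi=0$, the subcube in which a unit falls has a law that does not depend on the signs. Given that subcube, the position of the unit depends only on its sign.

For each experiment, add uniformly chosen subcubes to the visited ones, until there are exactly $\min(n,m)$ at level $0$ and exactly $n$ at each level $l\ge1$. The resulting sets $\Jcal_0,\dots,\Jcal_L$ are independent uniform subsets of these sizes, and they are independent of the signs. The surrogates can be simulated from these sets and their signs, by the same rule under both hypotheses. So it suffices to compare the laws of the sets and their signs.

Given $u$, the historical experiments are i.i.d. The likelihood ratio of one of them against the null is
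\[
\Lambda_u=\EE_z\prod_{l=1}^L\prod_{k\in\Jcal_l}\bigl(1+\phi_l(z)u_{lk}\eta_{lk}\bigr),
\]
where $\EE_z$ averages over the coarse signs outside $\Jcal_0$.

\paragraph{Second moment.}
Let $u'$ be an independent copy of the hidden pattern, and put $t_l=M_l^{-1}\sum_ku_{lk}u'_{lk}$. Let $z,z'$ be conditionally independent copies of $z_a$, given $\Jcal_0$ and its signs. For fixed $u,u'$,
\[
\EE_{\mathrm{null}}[\Lambda_u\Lambda_{u'}]
=\EE\prod_{l=1}^L\prod_{k\in\Jcal_l}\bigl(1+\phi_l(z)\phi_l(z')u_{lk}u'_{lk}\bigr)
\le\EE\prod_{l=1}^L\bigl(1+\phi_l(z)\phi_l(z')t_l\bigr)^n .
\]
The equality averages over the fine signs. The inequality is Maclaurin's: the mean product of a uniform $n$-subset of nonnegative numbers is at most the $n$th power of their average.

Put $\varrho_l=\EE[\phi_l(z)\phi_l(z')]$. Using $1+x\le e^x$, Hoeffding's lemma, and $(\sum_l|t_l|)^2\le L\sum_lt_l^2$, we get
\begin{equation}\label{eq:onecell}
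\EE_{\mathrm{null}}[\Lambda_u\Lambda_{u'}]\le\exp\Bigl(n\sum_l\varrho_lt_l+\tfrac12n^2L\sum_lt_l^2\Bigr).
\end{equation}

To bound $\varrho_l$, expand $\phi_l(z)$ in Walsh functions of the coarse signs. There is no constant term, because $\phi_l$ is odd. Each squared coefficient contributes to $\varrho_l$ with weight equal to the probability that its index set lies in $\Jcal_0$. For a nonempty set this probability is at most $\varrho$. Hence
\begin{equation}\label{eq:rho}
0\le\varrho_l\le\varrho\,\EE\phi_l(z)^2\le2\varrho\,e^{-(l-1)^2/2}.
\end{equation}

The $t_l$ are independent, and $\EE e^{rt_l}\le e^{r^2/(2M_l)}$ for all real $r$. Let $\mathsf g$ be an independent standard normal variable. For $0\le q\le M_l/4$,
\[
\EE e^{rt_l+qt_l^2/2}=\EE e^{(r+\sqrt q\,\mathsf g)t_l}\le e^{r^2/M_l}\,\EE e^{q\mathsf g^2/M_l}\le e^{(r^2+2q)/M_l}.
\]
Raise \eqref{eq:onecell} to the power $K$, and apply this bound with $r=N\varrho_l$ and $q=Kn^2L$. This is allowed for large $C_0$, since $q/M_l\le Lm^{-3/4}$ by \eqref{eq:budget}. Using \eqref{eq:budget} and \eqref{eq:rho}, the $\chi^2$ divergence of the alternative from the null satisfies
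\[
\log(1+\chi^2)\le\sum_{l=1}^L\frac{N^2\varrho_l^2+2Kn^2L}{M_l}
\lesssim\frac1{C_0^2}\sum_{l\ge1}2^{lp(d+1)}e^{-(l-1)^2}+L^2m^{-3/4}.
\]
The series converges and $m\ge C_0$. So the right side tends to zero as $C_0\to\infty$, uniformly in $K$ and $n$. For a large constant $C_0$ we therefore have $\tau<1-3\zeta$. The reduction to testing applies with $\delta=\epsilon/2\asymp\mu^{-1/d}$. \qed

\end{document}
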